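# Learning Mealy Machines with Unbounded Scalarset Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Register automata store a bounded number of data values, whereas a server keeps a record for each of its clients. We consider deterministic Mealy machines that compare keys for equality and have, besides finitely many variables, an unbounded array that assigns one of $\ell$ hidden colors to every key. Fix $\ell$, the number of variables and the arity of events. We show that these machines are exactly learnable in randomized time polynomial in a given bound $n$ on the size of their finite control. The learner uses output queries and any one of the following: inclusion queries, length-bounded equivalence queries, or equivalence queries with shortest counterexamples. Its running time, which includes reading the answers, is $n^{2^{O(\ell)}}$, and $n^{2^{\Omega(\ell)}}$ is necessary. With inclusion queries, polynomial time also suffices when each key has a fixed number of private data fields, such as a password. This fails as soon as one global variable may hold such data.

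## 1 Introduction

Active automata learning builds a model of a black-box system from experiments [4]. When events carry data, a common approach is to put a *mapper* in front of the system, which translates concrete events into finitely many abstract ones [3]. Aarts, Heidarian, Kuppens, Olsen and Vaandrager [2] showed that a history-dependent mapper can be found automatically, by counterexample-guided abstraction refinement. Their method applies to *scalarset Mealy machines*, which may only compare data for equality, provided that the machine stores just the first and last value of each parameter. Later algorithms remove this proviso [1, 7, 18] and greatly reduce the number of tests [10, 11].

All these models store a bounded number of values. The running example of [2], for instance, is a login procedure with a single account. A real login service has a record for every user, and what happens to one record may depend on what other users did before. No register automaton describes such a service. One can learn it for two or three users, but the result says nothing about four. Scalarsets were introduced by Ip and Dill [13] largely as index types of arrays, and arrays are what is missing here.

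In this article, we add to scalarset Mealy machines an array that assigns one of $\ell$ colors to each of infinitely many keys. The learner sees neither the colors nor the variables, and the finite control may depend on the colors of the keys that it handles. For fixed $\ell$, a fixed number of variables and fixed arity, we obtain three results.

1. The machines are exactly learnable in randomized time polynomial in a given bound $n$ on their size (Theorem 1). The learned model is correct for all input words, and hence for any number of keys. Besides output queries, the learner needs the inclusion queries of [2], or length-bounded equivalence queries, or equivalence queries with shortest counterexamples.
2. With inclusion queries, the same holds when each key has a fixed number of private data fields (Theorem 4). This covers the login procedure with unboundedly many accounts and passwords.
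3. The degree of the polynomial in the first result is $2^{O(\ell)}$, and it must be $2^{\Omega(\ell)}$ when reading the answers is counted. The second result fails if one global variable can hold the content of a field (Theorem 5).

There are two obstacles. First, two histories may lead to the same configuration up to a renaming of keys, and there are factorially many renamings to try. We never search for the renaming. We instantiate tests at random, so that isomorphic configurations give the same distribution of outcomes. As in [2, 12], nondeterminism triggers a refinement of the abstraction. We trace it back to a point where it is reproducible, which bounds the number of refinements.

Second, a model that is correct up to some depth must be extended to all depths. We replace large sets of interchangeable keys by infinite ones, in the spirit of Karp and Miller [14]. The thresholds follow Rackoff's argument for vector addition systems [20] and its sharpening by Künnemann et al. [15]. The new difficulty is that the counters are hidden, so the thresholds have to be applied to sets that can be recognized from behavior alone.

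Without variables, with one key per input and with finitely many outputs, our machines are essentially a Mealy version of deterministic weak class memory automata [5, 8]. We know of no earlier polynomial-time learning algorithm for this class. The closest work is that of Decker et al. [9] on transparent data automata. Their acceptance condition inspects all keys, which our machines cannot do, but they assume a transparency condition that ties local to global behavior. Session automata [6] are learnable and allow unboundedly many sessions, though only boundedly many at a time. Mathew, Penelle and Sreejith [17] learn deterministic one-counter automata in polynomial time from shortest counterexamples. We share with them the plan of learning a bounded part of the behavior and then extrapolating.

Our results are about complexity. The polynomials are far too large for direct use, and the learned model need not be minimal. We leave open whether polynomially many ordinary equivalence queries suffice for an efficient learner when counterexamples are arbitrary.

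## 2 Mealy Machines with Arrays

Fix a number $k\ge0$ of variables, a number $\ell\ge1$ of colors, and a maximal arity $h\ge1$. Put $\kappa=k+\ell$. Multiplicative constants may depend on $k,\ell,h$.

**Definition 1 (Array machine).** An *array machine* $\mathcal M$ has finitely many locations, finitely many input and output names of arity at most $h$, $k$ variables that each hold a key or $\bot$, and an array that gives each key a color in $\{1,\dots,\ell\}$. An input has the form $a(d_1,\dots,d_m)$, with a name $a$ and keys $d_1,\dots,d_m$. The *visible keys* of a step are its parameters and the keys held by variables.

A finite, total table determines the step from the location, the name $a$, the equalities among parameters, variables and $\bot$, and the colors of the visible keys. The step

- moves to a new location and recolors the visible keys,
- assigns a visible key or $\bot$ to each variable, and
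- emits an output whose arguments are visible keys or $\bot$.

The table refers to a key only through a parameter or variable that holds it. The *size* of $\mathcal M$ is its number of locations plus its number of names.

For $\ell=1$ these are the deterministic scalarset Mealy machines of [2] over $\mathbb N$, without constants and without the restriction to first and last values.

*Example 1.* A forum has locations OUT, USER and ADMIN, a variable *admin*, and colors *unknown*, *member* and *banned*. In OUT, input $\mathsf{Register}(d)$ turns an unknown key into a member, and stores it in *admin* if that variable is $\bot$. Also in OUT, $\mathsf{Login}(d)$ for a member $d$ leads to ADMIN if $d$ equals *admin*, and to USER otherwise. In ADMIN, $\mathsf{Ban}(d)$ bans any key other than *admin*. Input $\mathsf{Logout}$ returns to OUT. These steps output OK, and all others output NOK and change nothing. The color of $d$ is not determined by the inputs that mention $d$, because the effect of $\mathsf{Ban}(d)$ depends on who is logged in.

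A *configuration* $c$ consists of a location, a valuation of the variables, and a coloring of a countably infinite set $D(c)$ of keys. The initial configuration $c_0$ has the initial location, $D(c_0)=\mathbb N$, all variables $\bot$ and all colors 1. We also use unreachable configurations, in which several colors may occur infinitely often.

We write $\mathit{out}(c,w)$ for the output sequence of $c$ on the word $w$, and $c\cdot w$ for the configuration reached. Bijections $\pi$ between sets of keys act on words and configurations, and $\mathit{out}(\pi c,\pi w)=\pi\,\mathit{out}(c,w)$.

The *distance* between two configurations with the same keys is the length of a shortest word on which their outputs differ. We write $c\approx_r c'$ if they agree on all words of length at most $r$, and $c\approx c'$ or $c\approx_\infty c'$ if they agree on all words. Configurations $c,c'$ are *similar* if $\pi c\approx c'$ for some bijection $\pi$.

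An *extension* of $c$ is obtained by adding new keys with arbitrary colors. It behaves like $c$ on words over $D(c)$.

## 3 Inference and Abstraction of Array Machines

### 3.1 Queries

The learner knows $k,\ell,h$ and the input names. It may ask two kinds of queries.

- An *output query* $w$ returns $\mathit{out}(c_0,w)$.
- A *bounded equivalence query* $(\mathcal H,R)$ returns *yes* if the deterministic hypothesis $\mathcal H$ agrees with $\mathcal M$ on all words of length at most $R$. Otherwise it returns an arbitrary counterexample of length at most $R$.

Counterexamples end at the first wrong output. Running time includes reading the answers, and a key counts as one symbol.

An *inclusion query* [2] asks whether every observation of $\mathcal M$ is allowed by a nondeterministic hypothesis. It implements a bounded query if we let $\mathcal H$ allow every output after $R$ inputs. An equivalence query with a shortest counterexample does so too, if we let $\mathcal H$ emit an error symbol at input $R+1$. It therefore suffices to work with bounded queries.

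### 3.2 Block Machines

Our mappers attach a *label* from $\Lambda=\{0,\dots,\kappa-1\}$ to each key. Under a labeling $\nu$, the *abstraction* $\mathit{abs}_\nu(i)$ of an input $i$ consists of its name, the equalities among its parameters, and their labels.

A *rule* $\rho$ for an abstract input $x$ specifies a new label for each distinct parameter, and a map $\mu:\Lambda\to\Lambda$ to be applied to the labels of all other keys. We write $\rho(\nu,i)$ for the resulting labeling.

A *template* is an output name whose arguments are $\bot$, parameter positions, or labels. A label $\beta$ stands for the unique key that has label $\beta$ before the step and does not occur in the input.

**Definition 2 (Block machine).** A *block machine* $\mathcal H$ has finitely many nodes, one of them initial, and a partial table that maps a node and an abstract input to a template, a rule and a target node. A *state* is a pair $(q,\nu)$ of a node and a labeling. Initially, every key has label 0.

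On input $i$, the machine looks up $(q,\mathit{abs}_\nu(i))$, emits the output described by the template, applies the rule and moves to the target. If the entry is missing, or a label in the template does not denote a unique key, the machine is *stuck* and emits an error symbol from then on.

In the terminology of [2, 3], the states $(q,\nu)$ are the states of a mapper and the table is a finite abstract Mealy machine.

*Example 2.* The forum is described by a block machine with four labels: unknown keys, ordinary members, banned keys, and the administrator.

We allow states over any countably infinite set of keys. Up to renaming, two states $(q,\nu)$ and $(q',\nu')$ over the same keys are described by $q,q'$ and their *count matrix*, with entries $|\nu^{-1}(\beta)\cap\nu'^{-1}(\beta')|\in\mathbb N\cup\{\infty\}$.

**Lemma 1.** *Whether two states agree on all words of length at most $r$ can be decided in time polynomial, of degree $O(\kappa^2)$, in $r$, the size of $\mathcal H$, and the sum of the finite entries of the count matrix.*

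*Proof.* Up to renaming, an input is given by its name, its equalities, and the pair of labels of each parameter. These data, the nodes and the matrix determine whether the two outputs agree. They also determine the next nodes and the next matrix. A step increases the sum of the finite entries by at most $h$. Breadth-first search to depth $r$ therefore meets polynomially many descriptions. ∎

The same search works for $\mathcal H$ against $\mathcal M$, with colors and variables in the role of the second labeling. So a teacher who knows $\mathcal M$ can answer our bounded queries in polynomial time.

### 3.3 The Main Result

**Theorem 1.** *Fix $k,\ell,h$. There is a randomized learner with output queries and bounded equivalence queries that has the following property. Given $\delta\in(0,1)$ and a bound $n$ on the size of an array machine $\mathcal M$, it halts with probability at least $1-\delta$ within $O(n^e\log(2/\delta))$ steps, where $e=O(\kappa^2\,5^\ell)$. Whenever it halts, it returns a block machine that agrees with $\mathcal M$ on all input words.*

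The proof occupies the next three sections.

## 4 The Structure of Array Machines

We show that inequivalent configurations are at polynomial distance, and we identify a polynomial set of configurations from which the final model will be built.

### 4.1 Cells and Blocks

In a configuration $c$, each key held by a variable forms a *cell* by itself. The other keys are divided by color into $\ell$ *color cells*, which may be empty. There are at most $\kappa$ cells, and a permutation that preserves each of them fixes $c$.

Cells are hidden, but they have an observable counterpart. For $r\in\mathbb N\cup\{\infty\}$, relate keys $d,d'$ if $(d\ d')c\approx_r c$. This is an equivalence relation, because the permutations $\pi$ with $\pi c\approx_r c$ form a group. Its classes are the *$r$-blocks* of $c$, and the $\infty$-blocks are simply called *blocks*. The $r$-blocks depend only on the $\approx_r$-class of $c$. Each block is a union of cells, and each $r$-block is a union of blocks.

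**Lemma 2.**

*(a) If a permutation $\pi$ preserves every $r$-block of $c$, then $\pi c\approx_r c$.*

*(b) Let $d\ne d'$ lie in one block of $c$ and not occur in the input $i$. Then they lie in one block of $c\cdot i$, and neither occurs in $\mathit{out}(c,i)$.*

*Proof.* For (a) we need $\mathit{out}(c,\pi w)=\pi\,\mathit{out}(c,w)$ for $|w|\le r$. On the finitely many keys in $w$ and $\mathit{out}(c,w)$, the permutation $\pi$ agrees with a product of transpositions within $r$-blocks, for which the equation holds.

For (b), the transposition $\sigma=(d\ d')$ fixes $i$ and satisfies $\sigma c\approx c$. Hence it fixes the output, and $\sigma(c\cdot i)=(\sigma c)\cdot i\approx c\cdot i$. ∎

### 4.2 Thin Configurations

The *rank* of a configuration is its number of finite color cells. It lies between 0 and $\ell-1$, steps preserve it, and $c_0$ has rank $\ell-1$. For $0\le f<\ell$, define

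$$K_f=Cn\prod_{j<f}\theta_j^2,\qquad B_f=CK_f^2,\qquad \theta_f=4h\kappa B_f .$$

Here $C$ depends only on $k,\ell,h$ and is large enough for the counts in Lemma 4 and Theorem 2. By induction, $B_f=O(n^{2\cdot5^f})$. Also $2B_j\le K_f\le B_f$ for $j<f$.

**Definition 3.** A configuration is *$j$-rich* if at most $j$ of its color cells have fewer than $\theta_j$ keys. A configuration of rank $f$ is *thin* if, for every $j<f$, fewer than $f-j$ of its finite blocks have at least $\kappa\theta_j$ keys.

Thinness is modeled on the notion of the same name in [15], with blocks in place of counters. A finite block with at least $\kappa\theta_j$ keys contains a finite color cell with at least $\theta_j$ keys. So a configuration that violates thinness at $j$ is $j$-rich.

Let $(\ast_j)$ be the statement that inequivalent configurations of rank at most $j$, over the same keys, have distance at most $B_j$.

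**Lemma 3.** *Assume $(\ast_j)$.*

*(a) Inequivalent $j$-rich configurations have distance at most $B_j$.*

*(b) Let $c^+$ be an extension of $c$ of rank at most $j$ that adds keys only to color cells with at least $\theta_j$ keys. Then two keys of $c$ lie in one block of $c^+$ if and only if they lie in one block of $c$.*

*Proof.* (a) Let $c,c'$ be the configurations. Each color cell of $c$ with at least $\theta_j$ keys meets some cell of $c'$ in at least $4hB_j$ keys, and that cell must be a color cell. Add infinitely many new keys with the corresponding pair of colors. Do the same with $c$ and $c'$ exchanged.

The two extensions are inequivalent and have rank at most $j$, so a word of length at most $B_j$ distinguishes them. It contains at most $hB_j$ keys. Swap each of its new keys with a separate old key from the corresponding intersection that does not occur in the word. This permutation fixes both extensions, so the resulting word distinguishes $c$ and $c'$.

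(b) The direction from $c^+$ to $c$ follows by restricting to words over $D(c)$. Conversely, suppose $(d\ d')c^+\not\approx c^+$. By $(\ast_j)$, a word of length at most $B_j$ witnesses this. As $\theta_j\ge hB_j+2$, we can swap its new keys with unused old keys of the same cells, other than $d$ and $d'$. The resulting word shows that $(d\ d')c\not\approx c$. ∎

**Lemma 4.** *Assume $(\ast_j)$ for all $j<f$. Then the thin configurations of rank $f$ fall into at most $K_f$ similarity classes.*

*Proof.* Let $c$ be thin of rank $f$, with color cells of sizes $s_1\le\dots\le s_\ell$. Let $j$ be least with $s_{j+1}\ge\theta_j$. Then $j\le f$, since $s_{f+1}=\infty$. Obtain $c^+$ by adding infinitely many keys to the cells numbered $j+1,\dots,f$.

The finite color cells of $c^+$ have sizes $s_m<\theta_{m-1}$ for $m\le j$. Up to isomorphism, $c^+$ is determined by these sizes, its location, and a bounded amount of information on colors and variables. This leaves $O(n\prod_{m<f}\theta_m)$ possibilities.

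The blocks of $c$ are the intersections of the blocks of $c^+$ with $D(c)$. This is Lemma 3(b) if $j<f$, and trivial if $j=f$. Moreover, $c^+$ and the cardinalities of these intersections determine $c$ up to similarity. Indeed, if two sets meet each block of $c^+$ in the same cardinality, there is a block-respecting bijection between them. On every finite set it agrees with a block-preserving permutation of $D(c^+)$, so Lemma 2(a) applies.

It remains to count the cardinalities. By thinness, the $(f-m)$-th largest finite block has fewer than $\kappa\theta_m$ keys, for each $m<f$. At most $f$ finite blocks contain a nonempty color cell, so all finite blocks beyond the $f$ largest have at most $k$ keys. This gives $O(\prod_{m<f}\theta_m)$ possibilities, and the product of the two counts is at most $K_f$. ∎

### 4.3 Short Distinguishing Words

Applying [15, 20] to a pair of configurations would require $\ell^2$ counters. To keep the exponent at $2^{O(\ell)}$, we count the possible distances, as Moore did for finite machines [19].

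**Theorem 2.** *Statement $(\ast_f)$ holds for every $f<\ell$.*

*Proof.* We use induction on $f$. Put $b=B_{f-1}$, or $b=0$ if $f=0$. Let $\Delta$ be the set of finite distances between configurations of rank at most $f$. If $r\in\Delta$ and $r>1$, then $r-1\in\Delta$: apply the first input of a shortest distinguishing word. So it suffices to show $|\Delta|\le B_f$.

By Lemma 4, the thin configurations of rank at most $f$ fall into at most $K=(f+1)K_f$ similarity classes. Fix a representative of each. Consider $c,c'$ at finite distance $r>b$.

*Neither is thin.* Then $c$ is $j$-rich for some $j<f$, and so is every $(d\ d')c$. By Lemma 3(a), the blocks of $c$ are its $b$-blocks. The same holds for $c'$. As $c\approx_b c'$, the two have the same blocks. Suppose $c$ has rank $g$, at least that of $c'$, and violates thinness at $j<g$. Then $c'$ has at least $\ell-g$ infinite color cells, and $g-j$ finite blocks with at least $\kappa\theta_j$ keys. So both configurations are $j$-rich, and Lemma 3(a) gives $r\le b$. This case does not occur.

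*Exactly one is thin.* After renaming, we may take $c'$ to be a representative, and $c$ is $j$-rich for some $j<f$. Any two $j$-rich configurations at distance more than $b$ from $c'$ are $\approx_b$-equivalent. By Lemma 3(a) they are equivalent, so they have the same distance from $c'$. This case contributes at most $fK$ distances.

*Both are thin.* For thin $t$, the distance between $t$ and $(d\ d')t$ depends only on the class of $t$ and the blocks of $d$ and $d'$. There are at most $\kappa^2K$ such distances. Suppose $r$ is not among them. Then the $r$-blocks of $c$ are its $(r-1)$-blocks, and likewise for $c'$. Since $c\approx_{r-1}c'$, the two have the same $r$-blocks.

We may write the pair as $(t,\pi t')$ with representatives $t,t'$. Record $t$, $t'$, and the set of pairs $(X,X')$ of blocks of $t$ and $t'$ such that $\pi X'$ lies in the $r$-block containing $X$. There are at most $2^{\kappa^2}K^2$ records. A record determines the $r$-blocks of $t'$ and their images under $\pi$. If another pair $(t,\pi't')$ has the same record, then $\pi^{-1}\pi'$ preserves the $r$-blocks of $t'$. Lemma 2(a) gives $\pi't'\approx_r\pi t'$, so that pair also has distance $r$.

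Altogether $|\Delta|\le b+fK+\kappa^2K+2^{\kappa^2}K^2\le B_f$. ∎

## 5 Counterexample-Guided Refinement up to a Given Depth

**Theorem 3.** *Fix $k,\ell,h$. Given $R$ and $\delta$, a randomized learner with output queries and bounded equivalence queries finds a block machine that agrees with $\mathcal M$ on all words of length at most $R$. If $\mathcal M$ has size at most $n$, then with probability at least $1-\delta$ it takes $O((nR)^{e'}\log(2/\delta))$ steps, where $e'=O(\kappa^2)$. It need not know $n$.*

### 5.1 Nodes and Tests

In this section, a *node* is a pair $s=(u,\lambda)$ of an input word and a labeling that is 0 on all keys outside $u$. Its *depth* is $|u|$, and its *profile* lists the sizes $|\lambda^{-1}(\beta)|$ for $\beta\ne0$. The *root* has the empty word. All rules in this section satisfy $\mu(0)=0$.

For each abstract input $x$ that occurs under $\lambda$, fix one input $i$ with $\mathit{abs}_\lambda(i)=x$. The *child* of $s$ for $x$ and a rule $\rho$ is $(ui,\rho(\lambda,i))$.

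A *probe* $y=(z,o)$ is a nonempty input word with a single output. It *holds* at $s$ if the last output of $\mathcal M$ on $uz$ is $o$. We write $iy$ for $(iz,o)$.

A *test* is a probe with a label on each of its keys, taken up to renaming. A probe is an *instance* of a test $\tau$ at $s$ if labeling it by $\lambda$ gives $\tau$. The test is *applicable* at $s$ if it has an instance and $|u|+|z|\le R$. This depends only on the depth and profile of $s$. If $\tau$ has at least two inputs and begins with $x$, then $\rho\tau$ is the test obtained by relabeling according to $\rho$ and deleting the first input.

**Definition 4 (Conflict).** A *conflict* at $s$ is a pair of instances of one applicable test, of which exactly one holds at $s$.

A conflict shows that the labeling is too coarse. There is no conflict at the root, because every permutation fixes $c_0$.

A *random instance* of a test uses distinct keys outside $u$ for label 0. For each other label it uses distinct keys, drawn uniformly from those with that label. To *sample* a test at $s$, we evaluate several independent random instances by output queries. If they disagree, we have a conflict. Otherwise their common truth value is the *verdict*. The $t$-th sampling of the run uses $\lceil\log_2(2t^2/\delta)\rceil$ instances.

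### 5.2 Building a Hypothesis

The learner keeps a set $E$ of tests. The *row* of a node consists of its verdicts for the applicable tests in $E$. Verdicts at $s$ *refute* a rule $\rho$ for $x$ if they differ on two tests $\tau,\tau'$ that begin with $x$ and satisfy $\rho\tau=\rho\tau'$.

In each round, the learner samples the row of the root and builds a hypothesis afresh, in order of depth. For each node $s=(u,\lambda)$ of depth less than $R$, and each $x$ with its fixed input $i$, it does the following.

1. It obtains the last output $o$ on $ui$ and expresses it as a template. This is possible unless $o$ contains a key $d$ outside $i$ that shares its label with another key $d'$ outside $i$. In that case $(i,o)$ and $(i,(d\ d')o)$ are a conflict at $s$.
2. It chooses a rule $\rho$ that the row of $s$ does not refute. If there is none, Lemma 5 below gives a conflict at $s$.
3. It samples the row of the child for $x$ and $\rho$. If the hypothesis has a node with the same depth, profile and row, the child is *merged* with that node, which becomes the target. Otherwise the child is added and becomes the target.

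The construction stops at the first conflict. Algorithm 1 shows the main loop.

**Algorithm 1** Learning up to depth $R$

```
E := empty set
loop
    build a hypothesis H from E
    if no conflict was found then
        ask the bounded equivalence query (H, R)
        if the answer is yes then return H
        apply Lemma 7; if it yields a test, add that test to E
    end if
    if a conflict was found in this round then
        apply Lemma 6 and add the two resulting tests to E
    end if
end loop
```

**Lemma 5.** *If the row of $s$ refutes every rule for $x$, then $O(R)$ output queries yield a conflict at $s$.*

*Proof.* Let $s=(u,\lambda)$, and let $i$ be the fixed input for $x$. Divide the keys into *pieces*: each key of $i$ is a piece, and the other keys are grouped by $\lambda$. Choose a representative key in each piece. We treat each rule $\rho$ in turn as follows.

Let $\tau,\tau'$ refute $\rho$, and take instances $iy_1$ and $iy_2$ of them at $s$. If either contradicts its verdict, we have a conflict. Otherwise $y_1$ and $y_2$ have different truth values after $ui$. They are instances of one test at the child, so one is turned into the other by $O(R)$ transpositions of keys with equal labels in the child. Querying the intermediate probes, we find a probe $y$ and such a transposition $(d\ d')$ for which $y$ and $(d\ d')y$ have different truth values after $ui$.

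If $d,d'$ lie in one piece, prefixing both probes with $i$ gives a conflict at $s$. Otherwise, take a piece-preserving permutation $\sigma$ that sends $d,d'$ to their representatives. If $\sigma$ changes the truth value of $y$ or of $(d\ d')y$, we again have a conflict at $s$. In the remaining case, swapping the two representatives changes the truth value of $\sigma y$. They then lie in different cells of $c_0\cdot ui$, although $\rho$ gives them the same label.

There are at most $\kappa$ cells. Hence some rule gives two pieces the same label only if their representatives lie in one cell. For that rule the remaining case is impossible. ∎

### 5.3 Refining the Abstraction

A conflict may consist of very rare instances, which sampling would never find again. The next lemma moves it towards the root until it shows up in verdicts.

**Lemma 6.** *From a conflict at a node or child built in the current round, at most $2R$ samplings yield a node $s$, a rule $\rho$ chosen at $s$ in this round for some $x$, and two tests whose verdicts at $s$ refute $\rho$ for $x$.*

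*Proof.* The conflict $y,y'$ is not at the root. So it is at the child of some node $s$, for an abstract input $x$ with fixed input $i$, and a chosen rule $\rho$. The probes $iy$ and $iy'$ have different truth values at $s$. They are instances of applicable tests $\tau,\tau'$ with $\rho\tau=\rho\tau'$.

Sample both tests at $s$. If every sampled instance of $\tau$ agrees with $iy$, and every sampled instance of $\tau'$ agrees with $iy'$, then the verdicts refute $\rho$. Otherwise we have a conflict at $s$, and we repeat the argument at smaller depth. ∎

Counterexamples are analyzed by replacing prefixes with access words, as in [21].

**Lemma 7.** *From a counterexample, $O(R)$ samplings and output queries yield either a conflict, or a test with different verdicts at a child and at the corresponding target.*

*Proof.* Let the counterexample be $i_1\cdots i_m$, and let $o$ be the last output of $\mathcal M$ on it. Let $(s_j,\nu_j)$ be the state of the hypothesis after $j$ inputs. By induction, $\nu_j$ has the profile of $s_j$, so the hypothesis does not get stuck. For $j\ge1$, let $s'_j$ be the child built for the $j$-th transition.

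For $0\le j<m$, let $\tau_j$ be the probe $(i_{j+1}\cdots i_m,o)$ labeled by $\nu_j$. Sample $\tau_j$ at $s_j$ and, if $j\ge1$, at $s'_j$. Assume that no conflict arises. The verdict at the root $s_0$ is true.

Choose a permutation $\sigma$ that carries $\nu_{m-1}$ to the labeling of $s_{m-1}$, and $i_m$ to the corresponding fixed input $i$. It carries the last output of the hypothesis to the output observed in step 1. That last output differs from $o$, so the instance $(i,\sigma o)$ of $\tau_{m-1}$ is false at $s_{m-1}$. Either this gives a conflict, or the verdict at $s_{m-1}$ is false.

In the latter case, there is a $j$ for which the verdict is true at $s_{j-1}$ and false at $s_j$. If the verdict at $s'_j$ is true, return $\tau_j$. Otherwise take an instance $iy$ of $\tau_{j-1}$ at $s_{j-1}$ that begins with the fixed input of the $j$-th transition. Then $y$ is an instance of $\tau_j$ at $s'_j$ with the same truth value. This value contradicts one of the two verdicts, which gives a conflict. ∎

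### 5.4 Termination

*Proof of Theorem 3.* Algorithm 1 only returns a hypothesis that the teacher has accepted, so we need only bound its running time.

The *signature* of a node $(u,\lambda)$ is its depth together with the isomorphism type of $(c_0\cdot u,\lambda)$. The learner does not know it. The isomorphism type is determined by the location, a bounded amount of information on the variables, and the number of remaining keys with each color and label. All keys outside $u$ have color 1 and label 0. Hence there are at most $S=O(nR^{1+\ell\kappa})$ signatures.

The probability that a random instance of a test holds at a node depends only on the test and the signature. Indeed, an isomorphism preserves the uniform choices for nonzero labels. The keys used for label 0 can be replaced by any distinct keys of label 0 in the color cell of color 1, without affecting the outcome.

Let the *majority value* be true if this probability exceeds $1/2$, and false otherwise. The $t$-th sampling returns a verdict other than the majority value with probability at most $\delta/(2t^2)$. So with probability at least $1-\delta$, all verdicts are majority values. Assume this from now on.

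Within a round, nodes with the same signature have the same depth, profile and row. Thus a hypothesis has at most $S$ nodes.

Say that $E$ *separates* two signatures if some test in $E$ is applicable to both and has different majority values at them. Say that $E$ *excludes* a triple of a signature, an abstract input and a rule if the majority values of its tests refute that rule. Both properties persist as $E$ grows.

A test supplied by Lemma 7 separates a new pair, because the child and its target had equal rows. The tests supplied by Lemma 6 exclude a new triple, because the chosen rule was not refuted by the row. Every round but the last ends in one of these ways. So there are $O(S^2+nS)$ rounds, and each adds at most two tests. A round needs polynomially many samplings in $S,n,R$, and every query has length at most $R$. ∎

## 6 From Bounded to Unbounded Depth

Apply Theorem 3 with $R=2B_{\ell-1}$, and let $\mathcal H$ be the result. We turn $\mathcal H$ into a correct machine $\mathcal G$, deterministically and without further queries.

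### 6.1 Computing with Hidden Configurations

An *$r$-model* of a configuration $c$ is a state of $\mathcal H$ over $D(c)$ that agrees with $c$ on all words of length at most $r$. The initial state is an $R$-model of $c_0$. An input $i$ turns an $r$-model of $c$ into an $(r-1)$-model of $c\cdot i$. The learner represents a configuration only by its rank and a model, given as a node and the sizes of the label classes.

For configurations of rank $f$ with $B_f$-models, Theorem 2 and Lemma 1 provide two operations.

- *Computing blocks.* To decide whether $d,d'$ lie in one block, compare the model with its image under $(d\ d')$ up to depth $B_f$. The answer depends only on the two labels, and is positive if they are equal. So blocks are unions of label classes, and thinness can be decided.
- *Testing similarity.* A similarity maps blocks onto blocks. By Lemma 2(a), only the induced matching of blocks matters. For each of the at most $\kappa!$ cardinality-preserving matchings, compare the models under one bijection that induces it. The bijection can be chosen so that no finite entry of the count matrix exceeds the size of the largest finite label class.

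**Lemma 8 (Saturation).** *Suppose $c$ has rank $f$ and is not thin. From a $B_f$-model of $c$ one can compute a number $j<f$ and a $2B_j$-model of an extension $c^+$ of rank $j$, such that each block of $c$ is contained in a block of $c^+$.*

*Proof.* Choose $j<f$ and $f-j$ finite blocks with at least $\kappa\theta_j$ keys each. Each chosen block contains a color cell with at least $\theta_j$ keys. Obtain $c^+$ by adding infinitely many keys to one such cell per block. Then $c^+$ has rank $j$. By Lemma 3(b), each block of $c$, together with any keys added to it, lies in one block of $c^+$.

The learner does not know these cells. But each chosen block also contains a label class of the model $(q,\nu)$ with at least $\theta_j$ keys. Give that label to the keys added to the block, and call the result $\nu^+$. We claim that $(q,\nu^+)$ is a $2B_j$-model of $c^+$.

Let $z$ be a word of length at most $2B_j$. Since $\theta_j\ge2hB_j+2$, we can swap its new keys with unused old keys of the same labels. This permutation preserves $\nu^+$ and the blocks of $c^+$. By Lemma 2(a), we may therefore assume that $z$ contains only old keys.

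On such a word, $c^+$, $c$ and $(q,\nu)$ agree. In particular, $(q,\nu)$ does not get stuck. The run from $(q,\nu^+)$ uses the same table entries. Throughout this run, each new key shares its label with two old keys that do not occur in $z$. No template on the run refers to such a label, since otherwise $(q,\nu)$ would get stuck. So the new keys do not affect the outputs. ∎

### 6.2 The Final Machine

The nodes of $\mathcal G$ are thin configurations, and its initial node is $c_0$. Each node $t$ gets a labeling $\lambda_t$ that numbers its blocks. The single block of $c_0$ gets label 0.

For each node $t$, and each abstract input $x$ that occurs under $\lambda_t$, choose an input $i$ with $\mathit{abs}_{\lambda_t}(i)=x$ and proceed as follows.

1. Express the output of $t$ on $i$ as a template. This is possible by Lemma 2(b).
2. Starting from $t\cdot i$, apply Lemma 8 until a thin configuration $c$ is reached. This terminates because the rank decreases.
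3. Look for a node $t'$ of the same rank and a bijection $\pi$ with $\pi c\approx t'$. If there is none, add $t'=c$ as a new node and let $\pi$ be the identity.
4. Enter the template, the target $t'$, and a rule $\rho$ with
$$\rho(\lambda_t,i)(d)=\lambda_{t'}(\pi d)\qquad\text{for all }d\in D(t).$$

The rule exists because keys outside $i$ that share a block of $t$ also share a block of $c$, by Lemmas 2(b) and 8.

*Example 3.* In the forum, the block of ordinary members grows as keys register. Once it is large enough, it is replaced by an infinite block. From then on, $\mathcal G$ still labels each member but no longer counts them.

**Lemma 9.** *The construction can be carried out on models, in time polynomial, of degree $O(\kappa^2)$, in $R$ and the size of $\mathcal H$.*

*Proof.* We show by induction along the construction that every configuration of rank $f$ that it handles has a $B_f$-model. As long as this holds, all tests are answered correctly. The nodes of rank $f$ are then thin and pairwise dissimilar, so there are at most $K_f$ of them by Lemma 4.

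The initial configuration, and every result of a saturation, has a $2B_f$-model, where $f$ is its rank. Every other configuration is reached from one of these by a chain of steps that start at distinct nodes of rank $f$. Such a chain has at most $K_f$ steps, and $2B_f-K_f\ge B_f$. This completes the induction.

There are $O(R)$ nodes, each with $O(n)$ abstract inputs, and $n\le R$. Every model arises from the initial state by $O(R)$ steps and some saturations, so its finite label classes have $O(R)$ keys. Lemma 1 gives the time bound. ∎

**Lemma 10.** *On every word $w$, the machines $\mathcal G$ and $\mathcal M$ produce the same outputs. If $(t,\nu)$ is the state of $\mathcal G$ after $w$, there is an injection $\iota:\mathbb N\to D(t)$ with*

$$\nu=\lambda_t\circ\iota\qquad\text{and}\qquad \mathit{out}(t,\iota z)=\iota\,\mathit{out}(c_0\cdot w,z)\ \text{ for all } z. \tag{1}$$

*Proof.* For the empty word take the identity. Suppose (1) holds for $w$, and let $i'$ be the next input. Let $i$ be the input chosen at $t$ for $\mathit{abs}_\nu(i')=\mathit{abs}_{\lambda_t}(\iota i')$. By Lemma 2(a), composing $\iota$ with a block-preserving permutation preserves (1). So we may assume $\iota i'=i$.

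Let $o'$ be the next output of $\mathcal M$. By (1), the template was made from $\iota o'$. Consider a key $d$ of $o'$ that is not in $i'$. Then $\iota d$ is the only key of its block outside $i$, so $d$ is the only key outside $i'$ with label $\nu(d)$. Hence the template produces $o'$.

Let $c$, $\pi$ and $t'$ be as in steps 2 and 3. The new labeling is $\lambda_{t'}\circ\pi\circ\iota$, by step 4. Since $c$ extends $t\cdot i$ and $\pi c\approx t'$, the injection $\pi\circ\iota$ satisfies (1) for $wi'$. ∎

*Proof of Theorem 1.* Combine Theorem 3 with Lemmas 9 and 10. We have $R=O(n^{2\cdot5^{\ell-1}})$. With probability at least $1-\delta$, the machine $\mathcal H$ is found within the time of Theorem 3 and has $R^{O(\kappa^2)}$ nodes. Each search in Lemma 1 then visits pairs of these nodes combined with $R^{O(\kappa^2)}$ count matrices. The total time is $R^{O(\kappa^2)}\log(2/\delta)$, up to a constant factor. ∎

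If no bound on the size is known, try $n=2,4,8,\dots$, with failure probability $\delta/n$ in each attempt. Abandon the construction of $\mathcal G$ if it fails or exceeds the node bounds of Lemma 4, and otherwise ask whether $\mathcal G$ is correct. This takes polynomial time and logarithmically many unbounded equivalence queries, for which a yes/no answer suffices.

## 7 Private Data

Passwords are not drawn from a finite set of colors. We therefore add a second infinite type $V$ of *payloads*.

**Definition 5 (Private fields).** In an array machine *with $p$ private fields*, every key also has $p$ fields, each holding a payload or $\bot$, initially $\bot$. An input with at least one key may carry up to $h$ payloads, and its first key is its *owner*. The step may also depend on the equalities among these payloads, the owner's fields and $\bot$. It may copy any of these into the owner's fields, and up to $h$ of them into the output. Fields are accessed in no other way.

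*Example 4.* Give the forum one field. Let $\mathsf{Register}(d;v)$ store the password $v$, and let $\mathsf{Login}(d;v)$ check it. This is a login procedure like that of [2], with any number of accounts.

**Theorem 4.** *Fix $k,\ell,h,p$. Given a size bound $n$ and $\delta\in(0,1)$, an array machine with $p$ private fields can be learned exactly from output and inclusion queries. With probability at least $1-\delta$, this takes time polynomial in $n$ and $\log(2/\delta)$. The model is a block machine together with a table of constant size for each key.*

*Proof.* Fix a set $P\subset V$ of $2p+h$ payloads, called *slots*. Restricting inputs to slots turns $\mathcal M$ into an array machine $\mathcal M_P$ of size $O(n)$ with $\ell(2p+h+1)^p$ colors: fields become part of the color and payloads part of the name. A bounded query for $\mathcal M_P$ is an inclusion query for $\mathcal M$ whose hypothesis also allows everything once a payload outside $P$ is input. So Theorem 1 gives a block machine $\mathcal G$ for $\mathcal M_P$. We lift it to all of $V$.

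For a key $d$, a permutation of $V$ can be applied *at $d$*, that is, to the fields of $d$ and to the payloads of steps owned by $d$. This commutes with the behavior of $\mathcal M$.

*Slots suffice to distinguish configurations.* Suppose that two configurations of $\mathcal M_P$ are distinguished in $\mathcal M$ by some word. They store at most $2p$ payloads at the owner $d$ of its first input, if there is one. So a permutation at $d$ fixes both configurations and moves the payloads of that input into $P$. Apply it to the whole word, take the first step, and repeat. This produces a distinguishing word for $\mathcal M_P$.

*Free slots.* Given a configuration $c$ of $\mathcal M_P$ and a key $d$, call two slots *exchangeable* if swapping them at $d$ yields a configuration equivalent to $c$. This is an equivalence relation. Call a slot *free* if its class has more than $p$ elements.

At least $p+h$ slots are not stored at $d$, and these are all free. Conversely, every free slot is exchangeable with one that is not stored. By the previous paragraph this remains true in $\mathcal M$, where any two unstored payloads can be swapped. Hence every permutation at $d$ that fixes the non-free slots preserves the behavior of $c$ in $\mathcal M$.

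For a node $t$ of $\mathcal G$, the free slots of $d$ depend only on the block of $d$. They can be computed from the model of $t$. A swap at $d$ preserves the rank, so Theorem 2 bounds the depth to be examined. We then use the search of Lemma 1, tracking $d$ separately and, on one side, swapping the two slots in the inputs and outputs of steps owned by $d$. By (1), a slot that is free for $\iota d$ in $t$ is free for $d$ in the actual configuration of $\mathcal M_P$. Thus the state of $\mathcal G$ always supplies at least $p+h$ free slots for each key.

*The lifted machine.* For each key $d$, keep an injection $g_d:P\to V$, initially the inclusion. On an input with owner $d$, replace the payloads in the range of $g_d$ by their slots. Give each remaining payload its own free slot, not otherwise used by this input, and overwrite $g_d$ at that slot. Pass the translated input to $\mathcal G$, and translate its output back with $g_d$.

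Let $c$ be the configuration of $\mathcal M_P$ after the translated word. The invariant is that the configuration of $\mathcal M$ is equivalent to $c$ with each $g_d$ applied at $d$. Overwriting preserves the invariant: the old and new injections agree on non-free slots, so their extensions to permutations of $V$ differ by a permutation that fixes those slots. After overwriting, $g_d$ maps the translated input to the real one. Hence the translated output is correct and the invariant holds after the step. ∎

## 8 Lower Bounds

The following bounds use no complexity assumption. They apply to learners that know $n$ and use output queries and any of the three query types of Section 3.1, with counterexamples. As before, running time includes reading the answers.

**Theorem 5.** *Consider a learner that, for every target of size at most $n$ in a given class and every teacher, returns a correct model within $T(n)$ steps with probability at least $2/3$.*

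*(a) There is an absolute constant $\gamma>0$ such that, for array machines with $k=0$, $h=1$ and any sufficiently large fixed $\ell$, we have $T(n)\ge n^{2^{\gamma\ell}}$ for infinitely many $n$.*

*(b) Extend Definition 5 with one global payload variable, which every step may use like a field of its owner. Then $T(n)\ge2^{\Omega(n^{1/4})}$, already for $k=0$, $\ell=5$ and $h=p=1$.*

*Proof.* Suppose the class contains a machine with a location that is reachable, but only by words of length at least $L$. Make two versions that give a constant output, except that they output 0 and 1, respectively, on entering this location. They are inequivalent and agree on all words shorter than $L$.

Let the teacher return the least counterexample in a fixed well-order that refines length. If the learner's time bound were below $L$, some outcome of its random choices would make it succeed on both versions in fewer than $L$ steps. The counterexamples shorter than $L$ are the same for both versions. By induction the two runs would then receive the same answers and return the same model, a contradiction. It remains to make $L$ large.

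(a) We use Lipton's bound [16], in the form stated in [15]. In dimension $m$ there are vector addition systems with states, of unary size $N$ for arbitrarily large $N$, in which a control state is reachable from the zero vector, but only by runs of length $N^{2^{\Omega(m)}}$.

Split the transitions so that each changes at most one counter, by one. Use one color for each counter, one color for unused keys, and one unary input name for each transition. An increment requires an unused key and gives it the counter's color. A decrement requires a key of that color and makes it unused. Any other input leads to a sink. This array machine has $\ell=m+1$ colors and size $O(N)$, and its runs outside the sink correspond to those of the given system.

(b) Let $m\ge1$ and $M=m(m+1)/2$. A key is either unused, or active with a digit bit and a parity bit, which makes five colors. Every deviation from the following protocol leads to a sink.

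The machine first reads $M$ unused keys. It activates each with both bits 0 and stores the accompanying payload in its field. A *group* is a maximal set of active keys with the same field.

The procedure $\mathit{flip}(j)$ loads the payload of the next input into the global variable. It then reads $M$ active keys. Each must have the parity recorded in the location, and its parity is toggled, so every active key is read exactly once. The recorded parity is toggled after the pass. During the pass, the machine counts the keys whose field equals the variable, toggles their digit bits and remembers their old digit. The count must be exactly $j$. The keys of a group always have the same digit.

The machine runs $\mathit{flip}(j)$ twice for each $j=1,\dots,m$. This succeeds only if groups of all sizes $1,\dots,m$ exist. As these sizes add up to $M$, there is then exactly one group of each size. The machine now treats their digits as an $m$-bit counter. It increments the counter by calling $\mathit{flip}(1),\mathit{flip}(2),\dots$ until a 0 has been flipped, and repeats this until the counter overflows.

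The machine has $O(m^4)$ locations. The overflow location is reachable, and reaching it takes at least $2^m$ inputs. ∎
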